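\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathbf{d}_{\mathrm{KL}}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{A Short Proof of an Information-Theoretic\\ Neural Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound of \citet{JV22} on the cross-entropy error attainable with a width-$n$ learning model and $t$ samples, when labels come from an infinitely wide ReLU network with Dirichlet process weights. Earlier proofs estimate the entropy of the learning model by covering the sphere and counting the distinct units in a sample. We show that this entropy is not needed. Estimation error is controlled by the information that the data carry about the generating network, and that information is bounded by a geometric series and the capacity of a Gaussian channel. The proof uses three short lemmas, treats the same learning model, and improves every term of the bound. We make explicit a conditional independence that the original proof uses and that cannot be dropped. We also find the sharp constant in the accompanying bound on the compute-optimal width, whose original form fails when the input dimension exceeds $20$.
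\end{abstract}

\section{Introduction}

The cost of training a neural network is roughly its parameter count times the number of samples it processes. A fixed budget therefore forces a choice between a larger model and more data. \citet{Kaplan} and \citet{Hoffmann} studied this choice empirically, and the latter concluded that the two quantities should grow in proportion.

\citet{JV22} gave a mathematical counterpart for networks with one hidden layer. Their main theorem bounds expected error in terms of width and sample size, and minimizing the bound under a compute constraint yields proportional growth up to logarithmic factors. Their proof passes through more than fifteen auxiliary results. The shortest treatment we know is that of \citet{JV24a}, which condenses the argument but keeps its central step: an estimate of the entropy of a randomly sampled, quantized network.

Our contribution is a proof that does without this step. It appears in full in Appendix~\ref{app:main}. Beyond elementary probability and information inequalities, it uses only the stick-breaking construction of the Dirichlet process and the maximum entropy property of the Gaussian distribution.

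Two points in the original statements need care. First, the original proof treats a certain conditional independence as a fact. The bound is false without it, so we list it as an assumption. It holds automatically for the optimal Bayesian learner. Second, the closed-form bound on the minimizing width contains a factor $\ln\ln d$ that is too large in general. We replace it by the best possible constant.

\section{Formulation and Insights}

Let $d$ be the input dimension, $K$ the scale parameter of the Dirichlet process, $n$ the width of the learning model, and $t$ the number of samples. Throughout, we write
\[
\ell = K\ln\left(1+\frac nK\right).
\]
The result to be proved \citep[Theorem 6]{JV22} states that, for $K\ge2$, the expected cross-entropy error exceeds the Bayes error by at most
\begin{equation}\label{eq:B}
B(n,t)=\frac{3(K+1)}{n}+\frac{d\ell\left(1+\ln(36t)+\frac2d\ln(2n)\right)}{2t}.
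\end{equation}

Our proof rests on two observations. The first is that the data reveal no more about the learning model than about the network $F$ that generates them. It is thus enough to bound the information that the data carry about $F$, and for this purpose we may approximate $F$ however we like.

The second is that $F$ has a very convenient approximation. Absorb the magnitude of each output weight into the input weights of its unit, and list the units in stick-breaking order. Their mean squared norms then form a geometric sequence with sum one. Discarding all but the first $\lfloor\ell\rfloor$ units costs $O(K/n)$. What remains is $\lfloor\ell\rfloor$ signs and one vector of dimension $d\lfloor\ell\rfloor$, to which we add Gaussian noise.

\section{Data Generating Process}

The generating network is built from a Dirichlet process with scale $K$ and uniform base distribution on the unit sphere $S^{d-1}$. By \citet{Sethuraman}, this process can be realized as the distribution that places mass $p_j$ at $w_j$ for $j=1,2,\ldots$, where
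\[
p_j=V_j\prod_{i<j}(1-V_i),\qquad V_j\sim\mathrm{Beta}(1,K),\qquad w_j\sim\mathrm{uniform}(S^{d-1}),
\]
and all $V_j$ and $w_j$ are independent. Each unit receives an independent uniform sign $\varepsilon_j\in\{-1,1\}$.\footnote{For $d\ge2$ the $w_j$ are almost surely distinct, so one sign per index is the same as one sign per point of the sphere. For $d=1$ the two conventions differ, and Appendix~\ref{app:scope} covers the second.} For a sequence $u=(u_j)$ in $\R^d$ with $\sum_j\|u_j\|<\infty$, let
\[
F_u(x)=\sigma\Big(\sum_{j}\varepsilon_j\,\relu(u_j^\top x)\Big),\qquad \sigma(z)=\frac1{1+e^{-z}}.
\]
Since ReLU is positively homogeneous, the network of \citet{JV22} is
\[
F=F_v,\qquad v_j=\sqrt{K+1}\,p_jw_j.
\]
Given $F$, the pairs $(X_s,Y_{s+1})$ are iid, with $X_s\sim\mathcal N(0,I_d)$ and binary labels that satisfy $\Prob(Y_{s+1}=1|F,X_s)=F(X_s)$. We denote the first $t$ pairs by $H_t=(X_{0:t-1},Y_{1:t})$. Weights, initializations and auxiliary noise are independent of the data given $F$.

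Let $r=K/(K+2)$. Because $\E[(1-V_j)^2]=r$ and $(K+1)\E[V_j^2]=1-r$, we have $\E\|v_j\|^2=(1-r)r^{j-1}$. Hence, for all $m\in\Z_+$,
\begin{equation}\label{eq:tail}
\sum_{j>m}\E\|v_j\|^2=r^m.
\end{equation}
This is the only calculation about the Dirichlet process that we need. Note also that $r\le e^{-1/K}$, since $(1+2/K)^K\ge3$.

\section{General Theoretical Results}

\subsection{Error}

A prediction $P\in[0,1]$ of $Y_{s+1}$ incurs the loss $L_s(P)=-Y_{s+1}\ln P-(1-Y_{s+1})\ln(1-P)$. The Bayes error is $L^*=\E[L_s(F(X_s))]$. For a random function $G:\R^d\to(0,1)$ that is independent of the data given $F$, define the \emph{distortion}
\[
D(G)=\E[L_s(G(X_s))]-L^*=\E\left[\KL(F(X_s)\,\|\,G(X_s))\right],
\]
where $\KL$ is the divergence between Bernoulli distributions. This does not depend on $s$. Conditional entropy is the least attainable expected log loss, so whenever $G$ is determined by a random variable $Z$,
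\begin{equation}\label{eq:gibbs}
\Ent(Y_{s+1}|Z,X_s)\le L^*+D(G).
\end{equation}

\subsection{Algorithmic Assumptions}

An algorithm maintains a statistic $U_{s+1}\sim\psi(\cdot|U_s,X_s,Y_{s+1})$, using fresh randomness at each update, and predicts $\hat P_s=\Prob(Y_{s+1}=1|U_s,X_s)$. Associated with it is a random network $\tilde F$, the \emph{learning model}, which \citet{JV22} denote by $F_{U_\infty}$. Their argument relies on the following conditions.
\begin{enumerate}
\item[(A1)] The network represented by $U_s$ converges to $\tilde F$.
\item[(A2)] Given $F$ and $U_0$, the limit does not depend on the data drawn.
\item[(A3)] $\E[L_s(\hat P_s)]$ is nonincreasing in $s$.
\item[(A4)] For all $s$, $\tilde F\perp(U_s,X_s,Y_{s+1})\mid U_{s+1}$.
\end{enumerate}
The first three are their Assumptions 1--3. The fourth says that an update discards no information about $\tilde F$. They invoke it at step $(a)$ of the estimation error lemma in their Appendix A. We show in Appendix~\ref{app:scope} that it cannot be omitted.

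We use only (A3) and (A4). Both hold for the optimal learner $U_s=H_s$: conditioning on one more exchangeable pair cannot increase entropy, and $H_{s+1}$ determines $(H_s,X_s,Y_{s+1})$. Both also hold for the constant statistic $(\tilde F,U_0)$, which yields the prediction written in the preamble of their Section 5.

\subsection{Error Bounds}

\begin{lemma}\label{le:general}{\bf (error via information in the data)}
For all $t\in\Z_{++}$, if $\tilde F$ takes finitely many values and (A3) and (A4) hold, then
\[
\E[L_t(\hat P_t)]\le L^*+D(\tilde F)+\frac{\I(F;H_t)}{t}.
\]
\end{lemma}

The proof begins with the telescoping sum of \citet{JV22}. They bound that sum by $\Ent(\tilde F)$, whereas we bound it by $\I(F;H_t)$. As a result, the learning model enters only through its distortion.

\section{The Learning Model}

We use the learning model of \citet{JV22} unchanged. Let $q:S^{d-1}\to S^{d-1}$ be any measurable map with finite range such that $\|q(w)-w\|\le\delta$ for all $w$. Given the weights and signs of $F$, draw indices $J_1,\ldots,J_n$ independently from $(p_j)$, and let
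\[
\tilde F(x)=\sigma\Big(\frac{\sqrt{K+1}}{n}\sum_{i=1}^n\varepsilon_{J_i}\,\relu\big(q(w_{J_i})^\top x\big)\Big).
\]

\subsection{Error Bounds for the Learning Model}

A single estimate handles sampling, quantization, truncation and added noise.

\begin{lemma}\label{le:lip}{\bf (weights control distortion)}
For all random sequences $u$ in $\R^d$ with finitely many nonzero terms, if $(u,v)$ is independent of $(\varepsilon_j)$, then
\[
D(F_u)\le\frac18\sum_j\E\|u_j-v_j\|^2.
\]
\end{lemma}

Applying it to a noisy copy of the first $m$ units bounds the information in the data.

\begin{lemma}\label{le:info}{\bf (information upper bound)}
For all $t,d,K\in\Z_{++}$, $m\in\Z_+$ and $\eta>0$,
\[
\I(F;H_t)\le m\left(\ln2+\frac d2\ln\left(1+\frac1{\eta^2}\right)\right)+\frac t8\left(\eta^2+r^m\right).
\]
\end{lemma}

Taking $m=\lfloor\ell\rfloor$ and $\eta=\delta$ leads to our main result.

\begin{theorem}\label{th:main}{\bf (error bound at any tolerance)}
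For all $n,t,d,K\in\Z_{++}$ and $\delta>0$, if (A3) and (A4) hold, then
\[
\E[L_t(\hat P_t)]\le L^*+\frac{2K+3}{8n}+\frac{\delta^2}{4}+\frac{\lfloor\ell\rfloor}{t}\left(\ln2+\frac d2\ln\left(1+\frac1{\delta^2}\right)\right).
\]
\end{theorem}

For every $\delta$ up to the diameter $2$ of the sphere, $\frac12\ln(1+\delta^{-2})\le\ln(3/\delta)$, so this improves Corollary 5 of \citet{JV22} term by term. At the tolerance that they select, it gives their main theorem, with no need for the restriction $K\ge2$.

\begin{corollary}\label{cor:main}{\bf (the bound of Jeon and Van Roy)}
For all $n,t,d,K\in\Z_{++}$, if $\delta^2=\ell/(4t)$ and (A3) and (A4) hold, then
\[
\E[L_t(\hat P_t)]\le L^*+\frac{3(K+1)}{n}+\frac{dK\ln\left(1+\frac nK\right)\left(1+\ln(36t)+\frac2d\ln(2n)\right)}{2t}.
\]
\end{corollary}

\subsection{Relation to Earlier Proofs}

\citet{JV22} bound $\Ent(\tilde F)$ by encoding, for each distinct sampled unit, its signed multiplicity and a point in a cover of the sphere. This calls for a covering number and for the expected number of distinct values among $n$ draws. They approach the latter through finite Dirichlet-multinomial distributions, three combinatorial lemmas and a passage to the limit, and so does the monograph of \citet{JV24b}. The shorter proof of \citet{JV24a} uses one general theorem and six lemmas, and quotes both the count and the covering number. Our proof needs neither the count, nor the covering number, nor the encoding. It bounds the total error directly and bypasses the separate estimation bound of \citet[Theorem 4]{JV22}.

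Avoiding the count also closes a gap. All three papers take the expected number of distinct values to be at most $\ell$. For $d\ge2$ it equals $\sum_{i=0}^{n-1}K/(K+i)$, which is strictly larger: when $n=1$ there is one value, yet $\ell<1$. The excess is below one and does not affect rates, but the stated constants do not follow from those arguments as written. In our proof, $\ell$ is simply a truncation level that we are free to choose.

The individual tools are known. Bounding $\I(F;H_t)$ by the rate and distortion of a proxy, including proxies with Gaussian noise in their weights, is the method of \citet{JZV22}, who also obtain width-independent bounds for Dirichlet priors by sampling units. Discarding weak components and describing the rest up to Gaussian noise is the idea behind reverse water-filling \citep[Chapter 10]{CT}. Truncation of stick-breaking priors is standard \citep{IJ}. The variance calculation for $\tilde F$ is Maurey's argument, as used by \citet{Barron}. What we add is the combination, which separates the approximation used to measure information from the learning model.

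\subsection{Compute-Optimal Allocations}

We now minimize the bound \eqref{eq:B} under a compute budget $C$. As in the first-order analysis of \citet{JV22}, we treat $n$ and $t$ as real variables. Let $W_0$ be the principal branch of the Lambert function, and let
\[
\kappa=\frac{K(d+2)}{(K+1)d},\qquad a=\sqrt{\frac{6C}{d^2\kappa}}.
\]

\begin{theorem}\label{th:width}{\bf (sharp compute-optimal width)}
For all integers $d\ge3$, $K\ge2$ and $C\ge d$, if $(n^*,t^*)$ minimizes $B(n,t)$ subject to $n,t\ge1$ and $ndt\le C$, then either $n^*=1$ or
\begin{equation}\label{eq:width}
n^*\le\min\left\{\frac{a}{W_0(a/K)},\ a+\sqrt{a^2+4aK}\right\}.
\end{equation}
Moreover, for fixed $d$ and $K$, as $C\to\infty$,
\[
n^*\sim\frac{a}{W_0(a/K)}\sim\frac{2a}{\ln C}.
\]
\end{theorem}

The parameter count $n^*d$ is therefore of order $\sqrt C/\ln C$, and the sample size is of order $\sqrt C\ln C$. This confirms the scaling law of \citet{JV22}.

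Their Theorem 7 is \eqref{eq:width} with $\ln\ln d$ in place of $\kappa$. By the asymptotic formula, that statement fails for large $C$ whenever $\ln\ln d>\kappa$. This includes every $d\ge21$, since then $\ln\ln d>1.11>23/21>\kappa$. In all remaining cases it follows from Theorem~\ref{th:width}, as we check in Appendix~\ref{app:width}.

\section{Closing Remarks}

The error bound of \citet{JV22} follows from the geometric decay in \eqref{eq:tail}, with no analysis of the combinatorics of the learning model. The same decay shows that the proportional allocation depends on building that model by sampling. Fix $d$ and $K$, and take as the learning model the first $n=\lceil K\ln C\rceil$ units of $F$, finely rounded. Its distortion is $O(1/C)$ by Lemma~\ref{le:lip}. Under (A3) and (A4), Lemmas~\ref{le:general} and~\ref{le:info} with $m=n$ and $\eta^2=1/C$ then bound the excess error by $O(\ln^3C/C)$ within the budget $ndt\le C$. This is far below the minimum of $B$.

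Like the original, our analysis concerns exact Bayesian prediction and does not charge for the cost of inference. Whether gradient descent satisfies a useful approximate form of (A4) is a question we leave open.

\appendix

\section{Proofs of the Error Bounds}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{le:general}]
For each $s<t$,
\begin{align*}
\E[L_s(\hat P_s)]
&=\Ent(Y_{s+1}|\tilde F,U_s,X_s)+\I(\tilde F;Y_{s+1}|U_s,X_s)\\
&\overset{(a)}{\le}L^*+D(\tilde F)+\Ent(\tilde F|U_s)-\Ent(\tilde F|U_s,X_s,Y_{s+1},U_{s+1})\\
&\overset{(b)}{=}L^*+D(\tilde F)+\Ent(\tilde F|U_s)-\Ent(\tilde F|U_{s+1}),
\end{align*}
where $(a)$ uses \eqref{eq:gibbs} and the fact that conditioning reduces entropy, and $(b)$ is (A4). By (A3), the left side is at least $\E[L_t(\hat P_t)]$. We average over $s$. The entropy differences sum to
\[
\Ent(\tilde F|U_0)-\Ent(\tilde F|U_t)\overset{(c)}{\le}\I(\tilde F;H_t|U_0)\le\I(\tilde F,U_0;H_t)\overset{(d)}{\le}\I(F;H_t),
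\]
where $(c)$ and $(d)$ are data processing along the Markov chains $\tilde F\to(U_0,H_t)\to U_t$ and $(\tilde F,U_0)\to F\to H_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lip}]
The function $y\mapsto\KL(\sigma(z)\|\sigma(y))$ and its derivative vanish at $y=z$, and its second derivative is $\sigma'(y)\le1/4$. It is therefore at most $(y-z)^2/8$. With $X\sim\mathcal N(0,I_d)$ independent of the weights and signs,
\begin{align*}
8D(F_u)
&\le\E\Big[\Big(\sum_j\varepsilon_j\big(\relu(u_j^\top X)-\relu(v_j^\top X)\big)\Big)^2\Big]\\
&\overset{(a)}{=}\sum_j\E\Big[\big(\relu(u_j^\top X)-\relu(v_j^\top X)\big)^2\Big]
\overset{(b)}{\le}\sum_j\E\|u_j-v_j\|^2,
\end{align*}
where $(a)$ averages over the signs with $(u,v,X)$ fixed, the series being absolutely convergent, and $(b)$ holds because ReLU is $1$-Lipschitz and $\E[XX^\top]=I_d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:info}]
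For $j\le m$, let $u_j=v_j+\xi_j$, where the $\xi_j\sim\mathcal N(0,\frac{\eta^2}{md}I_d)$ are independent of each other and of everything else. For $j>m$, let $u_j=0$. Then $Z=(u_{1:m},\varepsilon_{1:m})$ determines $F_u$, and
\begin{align*}
\I(F;H_t)
&=\Ent(Y_{1:t}|X_{0:t-1})-tL^*\\
&=\I(Z;Y_{1:t}|X_{0:t-1})+\Ent(Y_{1:t}|Z,X_{0:t-1})-tL^*\\
&\overset{(a)}{\le}\I(Z;H_t)+tD(F_u)\\
&\overset{(b)}{\le}m\ln2+\I(u_{1:m};v_{1:m})+\frac t8(\eta^2+r^m).
\end{align*}
Here $(a)$ uses subadditivity of entropy and \eqref{eq:gibbs}. Step $(b)$ uses $\Ent(\varepsilon_{1:m})=m\ln2$, the Markov chain $u_{1:m}\to v_{1:m}\to H_t$, Lemma~\ref{le:lip} and \eqref{eq:tail}.

If $m=0$, we are done. Otherwise, $\E\|u_{1:m}\|^2\le1+\eta^2$ by \eqref{eq:tail}. A random vector in $\R^k$ with total variance at most $S$ has differential entropy $h\le\frac k2\ln(2\pi eS/k)$, with equality for $\mathcal N(0,\frac SkI_k)$ \citep[Chapter 8]{CT}. Thus
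\[
\I(u_{1:m};v_{1:m})=h(u_{1:m})-h(\xi_{1:m})\le\frac{md}{2}\ln\frac{1+\eta^2}{\eta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $N_j$ count the draws of index $j$. Then $\tilde F=F_{\tilde v}$ with $\tilde v_j=\sqrt{K+1}\,(N_j/n)\,q(w_j)$, and $(\tilde v,v)$ is independent of the signs. Given $(p,w)$, the ratio $N_j/n$ has mean $p_j$ and variance at most $p_j/n$. By Lemma~\ref{le:lip}, followed by \eqref{eq:tail} with $m=0$,
\[
8D(\tilde F)\le(K+1)\sum_j\E\left[\frac{p_j}{n}+p_j^2\delta^2\right]=\frac{K+1}{n}+\delta^2.
\]
For $m=\lfloor\ell\rfloor$,
\[
r^m\le r^{-1}e^{-\ell/K}=\frac{K+2}{K+n}\le\frac{K+2}{n}.
\]
Now combine Lemma~\ref{le:general} with Lemma~\ref{le:info}, using this $m$ and $\eta=\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We compare Theorem~\ref{th:main} with \eqref{eq:B} term by term:
\begin{gather*}
\frac{2K+3}{8n}\le\frac{3(K+1)}{n},\qquad
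\frac{\delta^2}{4}=\frac{\ell}{16t}\le\frac{d\ell}{2t},\\
\lfloor\ell\rfloor\ln2\le\ell\ln(2n),\qquad
\lfloor\ell\rfloor\ln\left(1+\frac{4t}{\ell}\right)\le\ell\ln(36t).
\end{gather*}
The last inequality holds because its left side is zero unless $\ell\ge1$.
\end{proof}

\section{Proof of the Compute-Optimal Allocation}\label{app:width}

\begin{proof}[Proof of Theorem~\ref{th:width}]
Write $\lambda=\ln(1+n/K)$ and $\Lambda=1+\ln(36t)+\frac2d\ln(2n)$. Since $B$ strictly decreases in $t\ge1$, we may set $t=C/(nd)$ and minimize
\[
b(n)=\frac{3(K+1)}{n}+\frac{d^2K}{2C}\,n\lambda\Lambda
\]
over $1\le n\le C/d$. The derivative $b'(n)$ has the sign of $n^2M-(1+\frac2d)a^2$, where
\[
M=\lambda\Lambda+\frac{n\Lambda}{n+K}-\Big(1-\frac2d\Big)\lambda,
\qquad\text{so that}\qquad
\lambda(\Lambda-1)\le M\le(\lambda+1)\Lambda.
\]
From here on, all quantities are evaluated at the minimizer.

If $n>1$, then $b'(n)\le0$, and therefore
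\begin{equation}\label{eq:foc}
n^2\lambda(\Lambda-1)\le\Big(1+\frac2d\Big)a^2=\frac{6(K+1)}{Kd}\,nt\le3nt.
\end{equation}
We claim that $\lambda\le\ln(36t)$. Otherwise $\lambda(\Lambda-1)>1$, so \eqref{eq:foc} gives $n\le3t$ and $\lambda\le\ln(1+3t)$, a contradiction. Since also $\lambda\le\ln(2n)$, we have $\Lambda-1\ge(1+\frac2d)\lambda$, and \eqref{eq:foc} yields
\[
n\lambda\le a.
\]
Using $\lambda\ge\ln(n/K)$, we obtain $n\le Ke^{W_0(a/K)}=a/W_0(a/K)$. Using $\lambda\ge n/(n+K)$, we obtain $n\le\frac12(a+\sqrt{a^2+4aK})$. This proves \eqref{eq:width}.

Now fix $d$ and $K$ and let $C\to\infty$. We have shown that $n=O(\sqrt C)$, so eventually $n<C/d$ and $b'(n)\ge0$. Hence
\[
n^2(\lambda+1)\Lambda\ge\Big(1+\frac2d\Big)a^2.
\]
Both $\lambda$ and $\Lambda$ are $O(\ln C)$, so $n=\Omega(\sqrt C/\ln C)$. It follows that $\lambda\sim\ln n\sim\ln t\sim\frac12\ln C$ and $\Lambda\sim(1+\frac2d)\lambda$. The last display then gives $n\lambda\ge(1-o(1))a$. Together with $n\lambda\le a$ and $W_0(a/K)\sim\frac12\ln C$, this proves the asymptotic formula.
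\end{proof}

Suppose that $\ln\ln d\le\kappa$. Then $d\le20$, so $a^2\ge6/(d+2)>1/4$. Both terms in \eqref{eq:width} thus exceed $1$, and \eqref{eq:width} holds even if $n^*=1$. Both terms also increase with $a$. We may therefore replace $\kappa$ by $\ln\ln d$, which gives Theorem 7 of \citet{JV22} for these $d$ and $K$.

\section{Scope of the Error Bound}\label{app:scope}

\paragraph{Assumption (A4) cannot be omitted.}
Take any algorithm that satisfies (A1)--(A3) and whose initialization is independent of $F$. Add a counter to its statistic, and let it ignore the first $t$ samples before it starts. The delayed algorithm has the same limit and still satisfies (A1)--(A3). At time $t$ it has no information about $F$, so symmetry of the signs gives $\hat P_t=1/2$ and a loss of $\ln2$. It therefore violates the bound whenever the bound is nontrivial, that is, whenever $L^*+B(n,t)<\ln2$. This is the case for all large $n=t$, because $L^*<\ln2$.

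\paragraph{The other convention for $d=1$.}
Suppose that signs are attached to the two points of $S^0$. Then $F$ has two units, with $(v_1,v_2)=\sqrt{K+1}\,(p,p-1)$ and $p\sim\mathrm{Beta}(K/2,K/2)$. This vector has total variance $1/2$, so the proof of Lemma~\ref{le:info} applies with $m=2$ and without the term $r^m$. If $\delta<2$, then $q$ is the identity and $8D(\tilde F)\le(K+1)/n$. Corollary~\ref{cor:main} thus follows as before when $\ell\ge2$ and $\delta<2$. If $\ell<2$, then $n<K(e^{2/K}-1)<7$, and if $\delta\ge2$, then $\ell\ge16t$. In either case $B(n,t)\ge1$, and the corollary holds because $\E[L_t(\hat P_t)]\le\ln2$.

\paragraph{The constrained predictor.}
\citet{JV24a} study the time-averaged loss of $\tilde P_s=\E[\tilde F(X_s)|H_s,X_s]$. Let $\pi$ and $\pi'$ be the distributions of $\tilde F$ given $(H_s,X_s)$ and given $H_{s+1}$. Their log-sum step, in the form of Jensen's inequality, reads
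\[
L_s(\tilde P_s)=-\ln\sum_g\pi(g)e^{-L_s(g(X_s))}\le\sum_g\pi'(g)\left(L_s(g(X_s))+\ln\frac{\pi'(g)}{\pi(g)}\right).
\]
The right side has expectation $L^*+D(\tilde F)+\I(\tilde F;Y_{s+1}|H_s,X_s)$, and the information terms sum to at most $\I(F;H_t)$. Consequently, Theorem~\ref{th:main} and Corollary~\ref{cor:main} also bound $\frac1t\sum_{s<t}\E[L_s(\tilde P_s)]$.

\end{document}
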